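# Finding Shortest Distinguishing Strings with Unchanged Splitters

Claude

*Autonomous unpublished manuscript*

## Abstract

The user log metric of Van den Bos (2015) depends on shortest distinguishing strings. The main theorem of that thesis states that a first-in-first-out version of Hopcroft's algorithm yields such a string for every pair of inequivalent states. This paper gives a proof that consists of one invariant and one induction. It rests on deleting one case from the algorithm, so that a splitter never changes while it waits in the queue. A correction is unavoidable, since a seven-state example refutes the theorem for the algorithm as printed. After the deletion, the theorem holds for DFAs, Moore machines and Mealy machines, within the claimed time bound. The guarantee for the adapted learning algorithm is proven as well.

**Keywords:** Active automata learning, shortest distinguishing string, partition refinement, Hopcroft's algorithm

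## 1 Introduction

An active learning algorithm approaches an unknown system through a sequence of hypotheses. A later hypothesis may fail on inputs that an earlier one handled correctly. Van den Bos (2015), from here on called *the thesis*, controls this with user logs. A hypothesis counts as good if many further inputs are needed, after any log, to expose an error. The learner can be made never to lose quality in this sense, provided that shortest distinguishing strings are available for the states of two hypotheses.

Finding these strings efficiently is the hard part. The thesis refines a partition of the states with the algorithm of Hopcroft (1971), handles the splitters in order of creation, and assembles strings from the symbols that caused the splits. Its main theorem (Theorem 23) says that these strings are shortest. The argument compares competing split symbols by means of a splitting tree and the birth times of splitters.

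The trouble in that argument comes from one case of Hopcroft's algorithm: a splitter that is split while it waits is replaced by its two halves. Here that case is deleted. Two states then lie in different blocks exactly when some splitter, handled or waiting, contains one of them and not the other. Minimality follows from this as it does for breadth-first search.

Section 2 fixes the definitions and proves the guarantee for the learner. Section 3 gives the algorithm and shows that the deleted case can produce strings that are too long. Section 4 proves the main theorem and the time bound. No lemma of the thesis and no earlier result on Hopcroft's algorithm is assumed.

## 2 The metric in active automata learning

### 2.1 Models

The thesis builds its table of strings for DFAs, Moore machines and Mealy machines. All automata below are of one of these kinds, the same throughout. They are finite, deterministic and complete, over an input alphabet $\Sigma$ of $k\ge1$ symbols. The state reached from $s$ by a string $w$ is written $sw$.

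**Definition 1** Let $out(s,w)$ be the output for input $w$ from state $s$. For a DFA it tells whether $sw$ is accepting. For a Moore machine it lists the outputs of the visited states, including $s$. For a Mealy machine it lists the outputs of the transitions taken.

- A string $w$ *distinguishes* $s$ and $t$ if $out(s,w)\ne out(t,w)$. It distinguishes two automata if it distinguishes their initial states.
- The least length of such a string is $\ell(s,t)$. If there is none, then $\ell(s,t)=\infty$ and the states are *equivalent*.
- Put $e=0$ for DFAs and Moore machines, and $e=1$ for Mealy machines. Always $\ell(s,t)\ge e$. The states are *initially inequivalent* if $\ell(s,t)=e$.

States with $\ell(s,t)>e$ have the same immediate outputs. For such states, and for all $a\in\Sigma$ and $w\in\Sigma^*$, it follows that

$$aw \text{ distinguishes } s,t \iff w \text{ distinguishes } sa,ta. \tag{1}$$

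### 2.2 Distance between hypotheses

Let $L$ be the automaton to be learned, and let $I\subseteq\Sigma^*$ be a finite set of logs with $\epsilon\in I$. A hypothesis is *wrong* on the strings that distinguish it from $L$, and *right* on all others. As in the thesis, only hypotheses that are right on all logs are compared.

**Definition 2** The *depth* of a string $\tau$ is the least $|\rho|$ such that $\tau=\sigma\rho$ for some $\sigma\in I$. A string of least depth among those distinguishing $H$ and $H'$ is *$I$-minimal*. If its depth is $r$, then $d(H,H')=2^{-r}$. If no string distinguishes $H$ and $H'$, then $d(H,H')=0$.

This is the distance of Definition 6 in the thesis.

### 2.3 The adapted learning algorithm

Algorithm A is the step between two equivalence queries. As in the proof of Theorem 11 of the thesis, $H$ stays fixed during the step, and the learner remains right on every counterexample it has received.

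**Algorithm A: Constructing the next hypothesis**

```
Input: A hypothesis H, right on all logs and wrong on a string τ₀
1  τ := τ₀
2  repeat
3      Give τ to the learner as a counterexample
4      While its hypothesis is wrong on some log, give it that log
5      H' := the learner's hypothesis
6      τ := an I-minimal string distinguishing H and H'
7  until H is wrong on τ
Result: H'
```

**Theorem 3** Algorithm A terminates, and its result satisfies $d(L,H')\le d(L,H)$.

*Proof:* Line 4 uses each log at most once. Every $H'$ is right on $\tau_0$, so the string $\tau$ of line 6 exists and is no deeper than $\tau_0$. Only finitely many strings satisfy this bound. If the loop continues with $\tau$, then $H$ and all later $H'$ are right on $\tau$, so $\tau$ is never selected again. Hence the loop ends.

Let the final $H'$ be wrong on a string $w$. Either $H$ is wrong on $w$ too, or $w$ distinguishes $H$ and $H'$ and is therefore at least as deep as the final $\tau$. In both cases $H$ is wrong on a string no deeper than $w$. $\square$

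It remains to carry out line 6.

## 3 An algorithm for $I$-minimal distinguishing strings

Let $U$ be the disjoint union of the state sets of $H$ and $H'$, and let $n=\#U$. The aim is a table RhoTable, indexed by unordered pairs from $U$, that holds a shortest distinguishing string for each inequivalent pair. Every entry starts as 'equivalent', a value of infinite length.

### 3.1 Selecting a log

Let $q_0$ and $q_0'$ be the initial states. Since $H$ and $H'$ agree on each $\sigma\in I$, a string $\sigma\rho$ distinguishes them exactly when $\rho$ distinguishes $q_0\sigma$ and $q_0'\sigma$. An $I$-minimal string is therefore found by choosing the log $\sigma$ for which $\mathrm{RhoTable}[q_0\sigma,q_0'\sigma]$ is shortest, and appending that entry to $\sigma$.

### 3.2 Initial partition

Start with the single block $U$. For each string $u$ of length $e$, sort every block by $out(\cdot,u)$, divide it into groups with equal output, and enter $u$ in the table for the pairs that this separates. Afterwards exactly the initially inequivalent pairs lie in different blocks, and their entries are shortest distinguishing strings.

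### 3.3 Partitioning states

Algorithm B fills in the other entries. The sets that enter its queue $S$ are called *splitters*. They are copies, so later changes to the partition do not affect them.

**Algorithm B: Refinement with unchanged splitters**

```
Input: The initial partition P and the table of Section 3.2
1  S := a queue with copies of all blocks of P except one
2  while S is not empty do
3      Remove the first set A from S
4      for a ∈ Σ do
5          X := {s ∈ U | sa ∈ A}
6          for Y ∈ P with Y ∩ X ≠ ∅ and Y \ X ≠ ∅ do
7              Replace Y in P by Y ∩ X and Y \ X
8              Append a copy of the smaller of these two sets to S
9              for s ∈ Y ∩ X and t ∈ Y \ X do
10                 RhoTable[s,t] := a · RhoTable[sa,ta]
Result: RhoTable
```

Ties and unspecified orders may be resolved arbitrarily. At most $n-1$ splits can occur, so the algorithm terminates. Blocks are never merged, so each pair receives a string at most once.

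Line 10 is the recurrence that Algorithms 8 and 9 of the thesis evaluate after the refinement. Lines 1–8 are Algorithm 3 of the thesis with one case deleted. When $Y$ is itself waiting in $S$, that algorithm removes $Y$ from $S$ and appends both halves, instead of executing line 8. The next example shows that this case breaks the theorem.

**Example 4** Let $H$ and $H'$ be the DFAs on $\{1,2,3,4\}$ and $\{5,6,7\}$ given below. The initial states are 1 and 5, and the accepting states are 4 and 7. Both DFAs are minimal.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $sa$ | 2 | 3 | 4 | 4 | 6 | 6 | 7 |
| $sb$ | 2 | 4 | 4 | 4 | 5 | 7 | 7 |

Algorithm 3 of the thesis starts with the splitter $\{4,7\}$. Taking $a$ before $b$, it makes the following splits.

| Splitter | Symbol | New blocks | Queue afterwards |
|---|---|---|---|
| $\{4,7\}$ | $a$ | $\{3\},\{1,2,5,6\}$ | $\{3\}$ |
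| $\{4,7\}$ | $b$ | $\{2,6\},\{1,5\}$ | $\{3\},\{2,6\}$ |
| $\{3\}$ | $a$ | $\{2\},\{6\}$ | $\{2\},\{6\}$ |

Whichever of $\{2\}$ and $\{6\}$ comes next, it splits $\{1,5\}$ with the symbol $a$. The pairs $(1,5)$, $(2,6)$ and $(3,6)$ thus all have split symbol $a$, and the string stored for $(1,5)$ is $aaa$. However, $bb$ already distinguishes 1 and 5. This refutes Theorem 23 for the printed algorithm. Its proof fails at Lemma 25, because $\{2\}$ can split this pair with either symbol and the two resulting strings differ in length.

Algorithm B leaves $\{2,6\}$ in the queue. This set splits $\{1,5\}$ only with $b$, and the entry becomes $bb$.

## 4 Algorithm analysis

### 4.1 Correctness

The following is Theorem 23 of the thesis, together with its Lemma 22, for the corrected algorithm.

**Theorem 5** When Algorithm B ends, $\mathrm{RhoTable}[s,t]$ is a shortest distinguishing string for every pair of inequivalent states $s,t$. All other entries are 'equivalent'.

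*Proof:* Call two states *apart* if they lie in different blocks of $P$. A set *cuts* two states if it contains exactly one of them. The algorithm has the invariant

$$\text{two states are apart} \iff \text{some set that has entered } S \text{ so far cuts them.} \tag{2}$$

This holds after line 1, as only one block is left out. Lines 7–8 preserve it: the new splitter cuts every pair that has just been split, and since it is a block, it cuts only pairs that are apart.

Call the initialization round $e$, and let round $j+1$ consist of handling the splitters that entered $S$ in round $j$. Because $S$ is a queue, the rounds take place in order. Rounds after termination are empty. It suffices to prove the following for all $j\ge e$:

> After round $j$, the pairs that are apart are exactly those with $\ell(s,t)\le j$, and their entries are shortest distinguishing strings.

For $j=e$ this is Section 3.2. Assume it for $j$, and take states $s,t$ that are not apart after round $j$. Then $\ell(s,t)>j\ge e$, so (1) applies to them.

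- Suppose that round $j+1$ splits $s,t$, using splitter $A$ and symbol $a$. Then $A$ cuts $sa,ta$ and entered $S$ in round $j$. By (2) and the induction hypothesis, $\mathrm{RhoTable}[sa,ta]$ distinguishes $sa,ta$ and has length at most $j$. By (1), line 10 stores a string of length at most $j+1$ that distinguishes $s,t$. Hence $\ell(s,t)=j+1$, and the stored string is shortest.

- Suppose that $\ell(s,t)=j+1$. By (1), $\ell(sa,ta)\le j$ for some symbol $a$. By the induction hypothesis and (2), a splitter that entered $S$ by the end of round $j$ cuts $sa,ta$. It is handled, unchanged, by the end of round $j+1$. Once it has been handled for $a$, the states $s,t$ are apart. $\square$

### 4.2 Time complexity

Output symbols are taken to be numbered, so that two of them can be compared in constant time.

**Lemma 6** The table is computed in $\mathcal O(kn\log n+n^2)$ time.

*Proof:* A non-empty string is stored as its first symbol, its length, and a pointer to the remainder. Writing an entry then takes constant time, so all entries together take $\mathcal O(n^2)$. The sorting in Section 3.2 takes $\mathcal O(kn\log n)$.

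Whenever line 8 copies a state, the block of that state has just shrunk to at most half its size. So each state belongs to at most $1+\log_2 n$ splitters, and all copying takes $\mathcal O(n\log n)$.

With predecessor lists, prepared in $\mathcal O(kn)$, line 5 takes $\mathcal O(\#A+\#X)$. Keep each block as a doubly linked list with a size counter, and let each state point to its block. For lines 6–7, move every state of $X$ from its block to a companion block, created on first use. A touched block that becomes empty is discarded, and every other touched block has been split. This takes $\mathcal O(\#X)$.

Finally, sum over all splitters $A$ and symbols $a$. A pair $(s,a)$ contributes to $\#A$ when $s\in A$, and to $\#X$ when $sa\in A$. Each happens at most $1+\log_2 n$ times, so the sum is at most $2kn(1+\log_2 n)$. $\square$

Selecting a log adds one run of each log through $H$ and $H'$, and $\#I$ table lookups. The thesis counts a run as one step; otherwise the total length of the logs must be added. With that convention, an $I$-minimal string is found in $\mathcal O(n^2)$ whenever $\#I\le n^2$ and $k\log n\le n$. This is the bound of the thesis, without its third condition on the number of output symbols.

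**Remark 7** The term $n^2$ is only the cost of writing out the table. To avoid it, initialize with $P=\{U\}$ and an empty queue. Then run lines 6–8 on each non-empty set $X=\{s\mid out(s,u)=\gamma\}$ with $|u|=e$, giving the split pairs the entry $u$. Invariant (2) holds, so the proof of Theorem 5 applies unchanged.

Now all pairs separated by one split have the same entry. Indeed, let a splitter $A$, created by splitting a block $Z$, split $s,t$ with $sa\in A$ and $ta\notin A$. If $ta\notin Z$, then by (2) an earlier splitter cuts $sa,ta$, and $s,t$ would already be apart. So $ta\in Z\setminus A$. By induction, $s,t$ receive $aw$, where $w$ is the common entry of the split of $Z$. Storing one string with each splitter can therefore replace lines 9–10. This gives, in $\mathcal O(kn\log n)$ time, at most $n-1$ strings that include a shortest one for every inequivalent pair.

## 5 Related work

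The metric, the adapted learner and the assembly of strings from split symbols are taken from the thesis. The case $I=\{\epsilon\}$ is due to Smetsers et al. (2014). Van den Bos et al. (2016) derive metrics from weights on input strings, and Definition 2 follows that view. Theorem 3 unfolds the ultrametric argument of the thesis and keeps its finiteness argument.

The rounds in Theorem 5 produce the partitions of Moore (1956), from which Gill (1962) obtains shortest strings. That method and breadth-first search on pairs of states both have short proofs. They take $\mathcal O(kn^2)$ time, however, and so do not reach the bound of the thesis when the alphabet grows. The halving argument and the list representation in Lemma 6 go back to Hopcroft (1971). Refining stage by stage with only the small classes of the previous stage is an idea of Crochemore (1981) and of Cardon and Crochemore (1982).

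The closest result is that of Smetsers, Moerman and Jansen (2016), who find shortest strings for all pairs in $\mathcal O(kn\log n)$ time. Remark 7 recovers their bound. They grow a labelled splitting tree by means of lowest common ancestors, and maintain stability and minimality conditions on it for each string length. They then reorganize the construction so that the largest child of each node is skipped. The inner nodes of their tree preserve old blocks, as the copies in the queue do here. The present proof needs neither the tree nor its conditions, and it applies directly to the fast algorithm, because (2) holds whichever half is queued.

Berstel et al. (2010) prove the usual form of Hopcroft's algorithm correct with an invariant that needs a case analysis on the waiting set. In their Section 5.5 they give an automaton on which every execution of that form misses one of Moore's partitions. They also describe a strategy of David whose cycles end in refinements of those partitions. Example 4 exploits the same premature refinement. Valmari (2012) dispenses with the test for membership of the waiting set by always treating the smaller half as the new block, but waiting blocks still shrink in his algorithm.

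## 6 Conclusion

Handling splitters in order of creation does not by itself make Hopcroft's algorithm produce shortest distinguishing strings. It does so once waiting splitters are left unchanged. The partition is then determined by the splitters created so far, and one induction shows that every inequivalent pair receives a string, that this string distinguishes the pair, and that it is shortest. The quadratic time bound and the guarantee for the adapted learner both hold with this correction.
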